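\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\e}{\varepsilon}
\newcommand{\f}{\varphi}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\TT}{\mathcal{T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arcosh}{arcosh}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Sharp asymptotics of the minimal state transfer time\\ for a weakly damped qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimal time $T$ needed to steer a qubit between two given states by one unbounded coherent control. The qubit has transition frequency $\omega$ and relaxes at rate $\gamma$ into a zero-temperature environment. The known upper and lower estimates for $T$ differ by $\pi/\omega+e/\gamma$, which is typically as large as the main term. We obtain three sharper results for sufficiently small $\gamma/\omega$. First, we give an explicit formula for $T$ whose error is $O(\gamma/\omega^2)$ when the purity of the target is separated from $1$ and from the initial purity. Second, for all reachable targets that are purer than the initial state, we find $T$ with a uniform error $O(1/\omega)$, up to the boundary of the reachable set. Third, we expand $T$ to all orders in $\gamma/\omega$ for fixed states of different purities, provided that neither is maximally mixed and the target is not pure. As a consequence, the best constant that can replace $e$ in the known estimate tends to $0.4017\ldots$ as $\gamma/\omega\to0$.
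\end{abstract}

\section{Introduction}

The speed of state preparation limits qubit initialization, magnetic resonance experiments and other quantum technologies. In an open system it involves two time scales. A coherent field can turn the Bloch vector quickly, but only the environment can change its length, and the environment is usually slow.

Time-optimal control of dissipative two-level systems with bounded fields was studied by geometric methods in~\cite{Sugny,Lapert}. If arbitrary unitary operations are instantaneous, the problem reduces to an equation for the purity~\cite{Mukherjee,Malvetti}. The first correction to this limit in the inverse field amplitude was computed in~\cite{Weiss} for a Bloch model in the interaction picture. With a single field, even an unbounded one, only rotations about one axis are instantaneous. We consider this case, which is described by the master equation
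\begin{equation}\label{eq:master}
\frac{d\rho}{dt}=-\frac{\rm i}2\,[\omega\sigma_z+\kappa u(t)\sigma_x,\rho]
+\gamma\Big(J\rho J^\dagger-\frac12\{J^\dagger J,\rho\}\Big),\qquad
J=\begin{pmatrix}0&1\\0&0\end{pmatrix}.
\end{equation}
Here $\omega,\gamma,\kappa>0$, and the control $u(t)\in\R$ may contain impulses. We denote by $T$ the minimal time of motion from $\rho^0$ to $\rho^1$, with $T=+\infty$ if $\rho^1$ cannot be reached.

Let $\rr^j$ be the Bloch vector of $\rho^j$, and let $\mu_j=|\rr^j|=\sqrt{2\tr(\rho^j)^2-1}$. Put $\sigma=1$ if $\mu_1>\mu_0$ and $\sigma=-1$ otherwise, and
\[
\e=\frac\gamma\omega,\qquad m_j=\sigma\mu_j,\qquad
\f_j=\arcsin\frac{r^j_x}{\mu_j},\qquad
T_0=\frac1\gamma\ln\frac{1-m_0}{1-m_1},
\]
where $\f_j=0$ if $\mu_j=0$. Lokutsievskiy, Pechen and Zelikin~\cite[Theorem~2]{LPZ} proved that
\begin{equation}\label{eq:known}
T_0\le T\le T_0+\frac\pi\omega+\frac e\gamma\qquad\text{if }\ \mu_1\le1-\frac\pi2\e .
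\end{equation}
Some restriction on the target is necessary, since a region of width of order $\e$ near the Bloch sphere is unreachable from the equilibrium state~\cite{LP}. The boundary of this region was recently determined by Abraamian, Lokutsievskiy and Pechen~\cite{ALP}. To our knowledge, \eqref{eq:known} has remained the best estimate of the time. Its gap is of order $1/\gamma$, so it does not determine even the leading term of $T$.

Our results are expressed through one function,
\begin{equation}\label{eq:B}
B(m,\f)=\int_0^{|\f|}\min_{0<\alpha<\pi}\frac{\ell(m,\cos\psi\cos\alpha)}{\sin\alpha}\,d\psi,
\qquad \ell(m,c)=(1-c)\Big(1-m\frac{1+c}2\Big).
\end{equation}
For sufficiently small $\e$ we prove the following.
\begin{itemize}
\item The formula for $T_0$ becomes more accurate by two orders in $\e$ than~\eqref{eq:known} guarantees, once $m_0$ and $m_1$ are replaced by the explicit quantities $M_0$ and $M_1$ from~\eqref{eq:M}. Namely,
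\[
T=\frac1\gamma\ln\frac{1-M_0}{1-M_1}+O\Big(\frac\gamma{\omega^2}\Big)
\]
if $|\mu_1-\mu_0|$ and $1-\mu_1$ are separated from zero. Theorem~\ref{thm:second} gives the dependence of the remainder on the states, and includes the maximally mixed state. The order of the remainder is exact (Remark~\ref{rm:sharp}).

\item For every reachable target with $\mu_1>\mu_0$,
\[
\left|T-\frac1\gamma\ln\frac{1-\mu_0+\e B(1,\f_0)}{\bar\mu(\f_1)-\mu_1}\right|\le\frac C\omega .
\]
Here $\mu=\bar\mu(\f)$ is the boundary of the reachable set and $C$ is an absolute constant (Theorem~\ref{thm:boundary}).

\item The best constant that can replace $e$ in~\eqref{eq:known} tends to $\ln\frac{\pi+2a}{\pi-2a}=0.4017\ldots$ as $\e\to0$, where
\begin{equation}\label{eq:a}
a=B\Big(1,\frac\pi2\Big)=\frac34\Big(\sqrt3-\ln(2+\sqrt3)\Big)=0.3113\ldots
\end{equation}
A bound of the same form holds if the coefficient $\pi/2$ in the condition on $\mu_1$ is replaced by any number greater than $a$, and fails for any number smaller than $a$ (Corollary~\ref{cor:const}).

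\item For fixed states with $\mu_0\ne\mu_1$, $\mu_0>0$ and $0<\mu_1<1$, the time has a complete asymptotic expansion whose coefficients are given by quadratures (Theorem~\ref{thm:all}). It begins with
\begin{equation}\label{eq:first}
T=T_0+\frac1\omega\left(\frac{B(m_0,\f_0)}{1-m_0}+\frac{B(m_1,\f_1)}{1-m_1}\right)+O\Big(\frac\gamma{\omega^2}\Big).
\end{equation}
\end{itemize}
We do not compute the constants in the remainders or the threshold for $\e$. The three theorems do not cover the thin strip $0\le\mu_0-\mu_1<\frac\pi2\e$. For such pairs we prove only Corollary~\ref{cor:const} and the explicit bound of Proposition~\ref{prop:four}, which improves~\eqref{eq:known} for all $\e$.

We take from~\cite{LP,LPZ} the reduction to a planar problem, and from~\cite{LPZ} the idea of moving along the axis $r_x=0$ for most of the time. The lower bounds use verification functions in the sense of Bellman and Krotov~\cite{Krotov}. Splitting the value into a main term and two endpoint costs is familiar from turnpike theory~\cite{ATZ,TZ}, and such a splitting also appears in~\cite{Weiss}. Here the turnpike is a slow motion rather than an equilibrium. The main difficulty is uniformity, since the problem degenerates both at the center of the Bloch ball and near the pure states.

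\section{Reduced 2D problem in polar coordinates}

In terms of the Bloch vector, equation~\eqref{eq:master} reads
\[
\dot r_x=-\omega r_y-\tfrac\gamma2r_x,\qquad
\dot r_y=\omega r_x-\kappa ur_z-\tfrac\gamma2r_y,\qquad
\dot r_z=\kappa ur_y+\gamma(1-r_z).
\]
Put $r_y=R\cos\theta$ and $r_z=R\sin\theta$. We use the following result~\cite[Theorem~1]{LPZ}: \emph{the time $T$ equals the minimal time of motion from $(r_x^0,R^0)$ to $(r_x^1,R^1)$, where $R^j=((r_y^j)^2+(r_z^j)^2)^{1/2}$, for the system}
\begin{equation}\label{eq:aux}
\dot r_x=-\tfrac\gamma2r_x-\omega R\cos\theta,\qquad
\dot R=\omega r_x\cos\theta-\tfrac\gamma2(1+\sin^2\theta)R+\gamma\sin\theta,
\end{equation}
\emph{in which $\theta(t)$ is an arbitrary measurable control.} By the symmetry $(R,\theta)\mapsto(-R,\theta+\pi)$, it suffices to consider trajectories with $R\ge0$.

In all proofs, and in the rest of this section and in Section~\ref{sec:bellman}, time is measured in units of $1/\omega$. Thus $\omega=1$ and $\gamma=\e$. Keeping $\sigma$ fixed, set
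\[
r_x=\mu\sin\f,\quad R=\mu\cos\f,\quad m=\sigma\mu,\quad \delta=1-m,\quad
\theta=\sigma\Big(\frac\pi2-\alpha\Big),\quad c=\cos\f\cos\alpha,
\]
where $|\f|\le\pi/2$ and $|\alpha|\le\pi$. At the origin we put $\f=0$. Away from the origin, \eqref{eq:aux} becomes
\begin{equation}\label{eq:polar}
\dot m=\e\Big(c-m\frac{1+c^2}2\Big)=\e(\delta-\ell),\qquad
\dot\f=-\sin\alpha-\e g,\qquad g=\sin\f\cos\alpha\Big(\frac1m-\frac c2\Big),
\end{equation}
with $\ell=\ell(m,c)\ge0$ from~\eqref{eq:B}. This system is invariant under $(\f,\alpha)\mapsto(-\f,-\alpha)$, so pointwise computations are made for $\f\ge0$.

Put $\zeta=-\e^{-1}\ln\delta$. Then
\begin{equation}\label{eq:zeta}
\dot\zeta=1-\ell/\delta\le1,\qquad T_0=\zeta_1-\zeta_0,
\end{equation}
where $\zeta_j=\zeta(\rho^j)$. In particular, $m$ stays below $1$ if $m_0<1$, and the duration of any transfer is $T_0+\int\ell/\delta\,dt$.

The letter $C$ denotes positive constants that may change from line to line, and $X\asymp Y$ means $Y/C\le X\le CY$. Unless stated otherwise, these constants and those in $O(\cdot)$ are absolute, and $\e$ is smaller than a suitable absolute constant. We have $1-c\asymp\f^2+\alpha^2$ and
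\begin{equation}\label{eq:factor}
1-mw=\delta w+1-w\asymp\delta+1-w\qquad\text{for } 0\le w\le1 .
\end{equation}
Therefore
\begin{equation}\label{eq:ell}
\ell\asymp(\f^2+\alpha^2)(\delta+\f^2+\alpha^2)\ge\Lambda:=\f^2(\delta+\f^2),
\end{equation}
and $\ell\asymp\Lambda$ if $\alpha=O(\f)$. Put $\lambda=\Lambda/\delta=\f^2+\f^4/\delta$. By~\eqref{eq:ell}, we can fix an absolute constant $L\ge1$ such that
\begin{equation}\label{eq:L}
\lambda\ge L\quad\Longrightarrow\quad m\ge\tfrac12\ \text{ and }\ \dot m\le0\text{ for every control}.
\end{equation}

\section{Cost of turning the Bloch vector}

For small $\e$, the angle $\f$ changes with speed close to $|\sin\alpha|$, while time is lost at the rate $\ell/\delta$. This motivates the definition~\eqref{eq:B}. Denote $b=\partial_\f B$, so that for $\f>0$ the number $b$ is the minimum of $\ell/\sin\alpha$ over $0<\alpha<\pi$.

\begin{proposition}\label{prop:B}
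Let $|m|\le1$ and $0<\f\le\pi/2$.
\begin{enumerate}
\item The minimum is attained at a unique point $\alpha_*$, and $0<\alpha_*\le\pi/2$. Put $c_*=\cos\f\cos\alpha_*$ and $A=1-m(1+c_*^2)/2$. Then for all $\alpha$
\begin{equation}\label{eq:identity}
\ell-b\sin\alpha=A\big(1-\cos(\alpha-\alpha_*)\big)+\frac m2(c-c_*)^2=\tilde A\big(1-\cos(\alpha-\alpha_*)\big),
\end{equation}
where $\tilde A=\tilde A(m,\f,\alpha)$ lies between the positive numbers $A$ and $A+m$.
\item The function $B$ is $C^1$ on $[-1,1]\times[-\frac\pi2,\frac\pi2]$, and
\[
B\le\tfrac53,\qquad\alpha_*\asymp\f,\qquad A\asymp\delta+\f^2,\qquad \f b\asymp B\asymp\Lambda,\qquad \partial_mB=O(\f^2).
\]
\item If $|m|\le\frac14$, then each of $\frac b{\sin\f}$, $\frac B{1-\cos\f}$ and $\frac{1-\cos\alpha_*}{1-\cos\f}$ equals $1+O(|m|)$.
\item For $m<1$, the function $B$ and the odd extension of $\alpha_*$ are smooth, including at $\f=0$, where $\partial_\f\alpha_*=1$.
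\item If $w\in[0,1]$ solves $w(1+w)=2\cos^2\f$, and $a$ is the number in~\eqref{eq:a}, then
\[
B(1,\f)=a-\tfrac14(4-w)\sqrt{w(2+w)}+\tfrac34\arcosh(1+w).
\]
\end{enumerate}
\end{proposition}

We prove this in Appendix~\ref{app:B}.

\section{Explicit bound for the four-impulse protocol}

We need a rough bound in a few degenerate cases. It uses the protocol of~\cite{LPZ}; only the estimate of its duration is different.

\begin{proposition}\label{prop:four}
Let $\e>0$ be arbitrary, $q=\pi\e/4$ and $\mu_1<1-q$. Then
\[
T_0\le T\le T_0+\frac\pi\omega+\frac1\gamma\ln\frac{1-\mu_1+q}{1-\mu_1-q}.
\]
If $\mu_1\le\mu_0-2q$, the last term can be omitted.
\end{proposition}

Under the condition in~\eqref{eq:known}, the last term is at most $\gamma^{-1}\ln3$.

\begin{proof}
The lower bound follows from~\eqref{eq:zeta}. For $\theta\in\{0,\pi\}$ we have $\dot\mu=-\e\mu/2$ and $\dot\f=\mp1$. With these controls we reach the axis $\f=0$ at the radius $R_0=\mu_0e^{-\e|\f_0|/2}$, and we reach the target from the point of the axis with radius $R_1=\mu_1e^{\e|\f_1|/2}$. The two motions together take time at most $\pi$. Since $(1-q)e^q\le1$,
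\[
\mu_0-q\le R_0\le\mu_0,\qquad \mu_1\le R_1\le\mu_1+q<1 .
\]
Join the two points along the axis using $\theta=\pm\pi/2$. If $R_1\le R_0$, which is the case when $\mu_1\le\mu_0-2q$, this takes time $\e^{-1}\ln\frac{1+R_0}{1+R_1}\le T_0$. Otherwise it takes time $\e^{-1}\ln\frac{1-R_0}{1-R_1}\le\e^{-1}\ln\frac{1-\mu_0+q}{1-\mu_1-q}$, and we use
$\frac{1-\mu_0+q}{1-\mu_1+q}\le\max\{1,\frac{1-\mu_0}{1-\mu_1}\}\le e^{\e T_0}$.
\end{proof}

\section{Approximate solutions of the Bellman equation}\label{sec:bellman}

For a function $F$ with derivative $\dot F$ along~\eqref{eq:polar}, put $\DD F=1-F-\dot F/\e$. Then
\begin{equation}\label{eq:D}
\frac d{dt}\big[e^{\e t}(1-F)\big]=\e e^{\e t}\DD F,\qquad \DD m=\ell .
\end{equation}
So $\min_\alpha\DD F=0$ is the Bellman equation for $-\e^{-1}\ln(1-F)$. We use two approximate solutions. The first, $N_+$, describes the entrance to the axis, and the second, $N_-$, describes the exit from it.

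We write $h=\pm\e$ according to the subscript. Let $K\ge4$ be the absolute constant chosen in Appendix~\ref{app:M}. Let $\Omega_\pm$ be the set of all states with $m<1$ if $\sigma h>0$, and the set of those with $m<1$ and $\mu\ge K\e$ if $\sigma h<0$.

Consider functions $N_\pm$ on $\Omega_\pm$ that are even in $\f$, Lipschitz in $(r_x,R)$, $C^1$ away from the origin, and zero at the origin if it belongs to $\Omega_\pm$. We say that they have \emph{accuracy} $\nu\in(0,\frac12]$ if there are continuous functions $\beta_\pm(m,\f)$, odd in $\f$, such that for $\mu>0$ and $\f\ge0$:
\begin{itemize}
\item[(H1)] $0\le\pm(m-N_\pm)\le C\e\Lambda$.
\item[(H2)] $\DD N_\pm\ge-\nu\ell$ for all $\alpha$, and $\DD N_\pm\le\nu\ell$ for $\alpha=\pm\beta_\pm$.
\item[(H3)] $|\beta_\pm|\le C\f$ and $\sin\beta_\pm+hg\ge\f/C$, where $g$ is taken at $\alpha=\beta_\pm$. Moreover, $\cos\beta_\pm\ge0$ if $\mu<K\e$.
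\end{itemize}
For $|s|\le\frac12$ put
\[
N^s_\pm=m+\frac{N_\pm-m}{1+s},\qquad
\TT(s)=\frac1\e\ln\frac{1-N_+^s(\rho^0)}{1-N_-^s(\rho^1)},
\]
where $\TT(s)=+\infty$ if the denominator is not positive.

\begin{proposition}\label{prop:verify}
Let $N_\pm$ have accuracy $\nu$ and let $m_0<m_1<1$. Assume that
\begin{equation}\label{eq:nondeg}
\zeta_1\ge K_1\ \text{ if }\sigma=1,\qquad T_0\ge K_1\ \text{ if }\sigma=-1 .
\end{equation}
If $K_1$ is large enough and $\e$ is small enough, then
\[
\TT(\nu)-Ce^{-T_0/C}\le T\le\TT(-\nu)+Ce^{-T_0/C}.
\]
The constants $K_1$ and $C$, and the threshold for $\e$, depend only on the constants in {\rm(H1)} and {\rm(H3)}.
\end{proposition}

\begin{proof}
We have $\DD N_\pm^s=(\DD N_\pm+s\ell)/(1+s)$. Hence
\begin{equation}\label{eq:subsuper}
\DD N_\pm^{\nu}\ge0\ \text{ for all }\alpha,\qquad \DD N_\pm^{-\nu}\le0\ \text{ for }\alpha=\pm\beta_\pm .
\end{equation}
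Note also that $|\zeta|\ge2K$ implies $\mu\ge K\e$.

\smallskip
\emph{Lower bound.} Take any trajectory from $\rho^0$ to $\rho^1$, of duration $T'$. Since $m_1>m_0$, it meets the set $\lambda\le L$ by~\eqref{eq:L}. Let $t_1$ and $t_2$ be the first and the last such moments. Then $\zeta\le\zeta_0$ on $[0,t_1]$ and $\zeta\ge\zeta_1$ on $[t_2,T']$.

Put $\zeta_*=(\zeta_0+\zeta_1)/2$, so that $|\zeta_*|\ge K_1/2\ge2K$. Let $t_*$ be the last moment with $\zeta=\zeta_*$ if $\sigma=1$, and the first such moment if $\sigma=-1$. The trajectory lies in $\Omega_+$ before $t_*$ and in $\Omega_-$ after $t_*$. By~\eqref{eq:zeta}, both $t_*-t_1$ and $t_2-t_*$ are at least $T_0/2$.

We pass from $N_+^\nu$ to $N_-^\nu$ by means of the continuous function
\[
F=m+\chi(t)(N^\nu_\pm-m),\qquad \chi(t)=1-e^{-|t-t_*|/C_0},
\]
with the sign $+$ before $t_*$ and the sign $-$ after $t_*$. By (H1), \eqref{eq:ell} and~\eqref{eq:subsuper},
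\[
\DD F=(1-\chi)\ell+\chi\,\DD N_\pm^\nu-\frac{\dot\chi}\e(N_\pm^\nu-m)\ge(1-\chi)\Big(\ell-\frac{C\Lambda}{C_0}\Big)\ge0
\]
if $C_0$ is large. At almost every moment spent at the origin, $F$ and $N_\pm^\nu$ vanish together with their time derivatives, so there $\DD F=\DD N_\pm^\nu=1$.

At $t_1$ and $t_2$ we have $\Lambda\le L\delta$. Therefore $1-F$ and $1-N^\nu_\pm$ are positive at these moments, and their ratio is $1+O(\e e^{-T_0/(2C_0)})$. Apply~\eqref{eq:D} to $N_+^\nu$ on $[0,t_1]$, to $F$ on $[t_1,t_2]$ and to $N_-^\nu$ on $[t_2,T']$. This gives
\[
e^{\e T'}\big(1-N_-^\nu(\rho^1)\big)\ge\big(1-C\e e^{-T_0/(2C_0)}\big)\big(1-N_+^\nu(\rho^0)\big)>0,
\]
which proves the lower bound.

\smallskip
\emph{Upper bound.} We may assume that $N_-^{-\nu}(\rho^1)<1$. Put $\eta=e^{-T_0/C_1}$, with $C_1$ chosen below. We construct an entrance arc (sign $+$), issuing from $\rho^0$ forward in time, and an exit arc (sign $-$), issuing from $\rho^1$ backward in time. Let $\tau\ge0$ be the elapsed time on an arc, and write $\alpha=\pm\beta$. With primes denoting $d/d\tau$,
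\[
m'=h(\delta-\ell),\qquad \f'=-\sin\beta-hg,\qquad
p(\tau):=\pm\big(\zeta(\tau)-\zeta(0)\big)=\int_0^\tau\Big(1-\frac\ell\delta\Big)d\tau .
\]
An arc is empty if it starts at $\f=0$. Otherwise we may assume that $\f>0$, and the arc consists of two stages. We first estimate them while the arc stays in $\Omega_\pm$ with $\mu>0$.

In the first stage we use $\beta=\beta_\pm(m,\f)$ until $\lambda\le\eta$. By (H3), $\f'\le-\f/C$ and $\ell\asymp\Lambda$. On the entrance arc, $\delta\ge\delta(0)e^{-\e\tau}$. On the exit arc, (H1), \eqref{eq:D} and~\eqref{eq:subsuper} give $\delta\ge1-N_-^{-\nu}\ge1-N_-^{-\nu}(\rho^1)>0$. So the stage ends in finite time, at a point $P_\pm$. Until $\lambda\le L$ we have $p\le0$, by~\eqref{eq:L}. When $\lambda\le L$ we have $\delta'/\delta=O(\e)$, and hence $\lambda'\le-\lambda/C$. The rest of the stage therefore lasts at most $C\ln(L/\eta)$.

In the second stage we use the constant $\beta=\f(P_\pm)\le1$ until $\f=0$, which happens at a point $Q_\pm$. If $\sigma h>0$, then $hg\ge0$. Otherwise $|hg|\le\frac3{2K}\sin\f$. In both cases $\f'\le-\frac12\sin\beta$, so the stage lasts at most $\pi$. By~\eqref{eq:ell}, $\ell\le C\eta(\delta+\delta(P_\pm))$ during this stage. Gronwall's inequality gives $\delta\asymp\delta(P_\pm)$, and so $\ell/\delta=O(\eta)$.

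Choosing $C_1$ large, we obtain on both arcs
\begin{equation}\label{eq:progress}
p\le C_2+T_0/4
\end{equation}
for some constant $C_2$. Take $K_1\ge4C_2+4K$. We can now check that the arcs do stay in $\Omega_\pm$ with $\mu>0$. The lower bounds on $\delta$ exclude $m=1$. On the arc with $\sigma h>0$, we have $c\ge0$ whenever $\mu<K\e$. Then $\mu'\ge-\e\mu$ by~\eqref{eq:polar}, so the origin is not reached. The arc with $\sigma h<0$ starts with $|\zeta|\ge\max\{T_0,K_1\}$, so $|\zeta|>2K$ on it by~\eqref{eq:progress}. Finally, if $\sigma=-1$, then $p<T_0$, so the exit arc has $\mu<\mu_0$ and remains in the Bloch ball. The entrance arc remains there because every forward trajectory does.

Let $\tau_\pm$ be the durations of the first stages. By (H1), \eqref{eq:D} and~\eqref{eq:subsuper},
\[
e^{\e\tau_+}\delta(P_+)\le1-N_+^{-\nu}(\rho^0),\qquad
e^{\e\tau_-}\big(1-N_-^{-\nu}(\rho^1)\big)\le\delta(P_-).
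\]
Thus $\tau_++\tau_-\le\TT(-\nu)+\zeta(P_+)-\zeta(P_-)$. The second stages last $\pm(\zeta(Q_\pm)-\zeta(P_\pm))+O(\eta)$. So the two arcs together last at most
\[
\TT(-\nu)+d+O(\eta),\qquad\text{where}\quad d=\zeta(Q_+)-\zeta(Q_-)\le2C_2-T_0/2 .
\]
If $d\le0$, the control $\alpha=0$ joins $Q_+$ to $Q_-$ along the axis in time $-d$. If $d>0$, then $T_0<4C_2$, so $\sigma=1$ and $d=O(\eta)$. In this case the control $\alpha=\pi$ gives $\dot\zeta=1-2/\delta\le-1$ and joins the points in time at most $d$. In both cases the total time is at most $\TT(-\nu)+O(\eta)$.
\end{proof}

The natural candidates $m\mp\e B$ for $N_\pm$ lose accuracy near the origin, because $g$ contains $1/m$. We use instead
\begin{equation}\label{eq:M}
M_\pm=\sigma\sqrt{(m\pm\e)^2\mp2\e mB(m,\f)}\mp\e,\qquad M_0=M_+(\rho^0),\quad M_1=M_-(\rho^1).
\end{equation}
The radicand is nonnegative since $0\le B\le\frac53$. We have $M_\pm=m+O(\e)$ for all states, and
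\begin{equation}\label{eq:Mfar}
M_\pm=m\mp\e B\,(1+O(\e))\qquad\text{for }\mu\ge\tfrac14 .
\end{equation}
Near the origin $B\approx1-\cos\f$, so the root in~\eqref{eq:M} is close to the distance from $(r_x,R)$ to the shifted center $(0,\mp\sigma\e)$.

\begin{proposition}\label{prop:M}
The functions $M_\pm$ have accuracy $\nu=C\e$, with $\beta_\pm=\arg(\mu e^{{\rm i}\alpha_*}\pm\sigma\e)$.
\end{proposition}

We prove this in Appendix~\ref{app:M}.

\section{Explicit formula for the minimum motion time}

\begin{theorem}\label{thm:second}
There are absolute constants $\e_0,C>0$ with the following property. Let $\e\le\e_0$, and assume that either
\[
\mu_1>\mu_0\ \text{ and }\ M_1\le1-C\e^2,\qquad\text{or}\qquad \mu_1\le\mu_0-\frac\pi2\e .
\]
Then
\[
\left|T-\frac1\gamma\ln\frac{1-M_0}{1-M_1}\right|\le\frac C\omega\left(\frac\e{1-M_1}+e^{-\omega T_0/C}\right).
\]
\end{theorem}

The condition on $M_1$ is weaker than the condition in~\eqref{eq:known}. Indeed, Proposition~\ref{prop:B} gives $B(m,\f)\le a+O(\delta)$. By~\eqref{eq:Mfar}, the inequalities $\mu_0<\mu_1\le1-\frac\pi2\e$ then imply $1-M_1\ge\frac12(1-\mu_1)$.

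\begin{proof}[Proof of Theorem~\ref{thm:second}]
The assumptions give $m_0<m_1<1$. Suppose that~\eqref{eq:nondeg} fails. Then $T_0<K_1$, and either $\mu_1<K_1\e$ or $\mu_1\le\mu_0-\frac\pi2\e$. Proposition~\ref{prop:four} gives $T=O(1)$. Also $\e^{-1}\ln\frac{1-M_0}{1-M_1}=T_0+O(1)=O(1)$, because $M_j=m_j+O(\e)$ and $m_j\le\frac12$. The exponential term is bounded below, so the estimate holds.

If~\eqref{eq:nondeg} holds, we apply Propositions~\ref{prop:verify} and~\ref{prop:M}. By (H1), $M_\pm^s-M_\pm=O(\e^2)$ for $|s|=\nu$, and $1-M_0\ge1-M_1$. When the constant in the condition on $M_1$ is large enough, both $\TT(\nu)$ and $\TT(-\nu)$ therefore differ from $\TT(0)$ by $O(\e/(1-M_1))$.
\end{proof}

\section{Minimum motion time up to the boundary of the reachable set}

The remainder in Theorem~\ref{thm:second} grows as the target approaches the unreachable region. We now remove this growth, at the cost of one order in $\e$.

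\begin{theorem}\label{thm:boundary}
There are absolute constants $\e_0,C>0$ such that for every $\e\le\e_0$ there is an even $C^1$ function
\[
\bar\mu(\f)=1-\e B(1,\f)\,(1+O(\e)),\qquad|\f|\le\pi/2,
\]
with the following property. Let $\mu_0<\mu_1$. Then $T<\infty$ if and only if $\mu_1<\bar\mu(\f_1)$, and in this case
\[
\left|T-\frac1\gamma\ln\frac{1-\mu_0+\e B(1,\f_0)}{\bar\mu(\f_1)-\mu_1}\right|\le\frac C\omega .
\]
\end{theorem}

The surface $\mu=\bar\mu(\f)$ bounds the reachable set, so it is the surface described in~\cite{ALP}. We construct it again because we need estimates that are uniform in $\e$.

\begin{proof}[Proof of Theorem~\ref{thm:boundary}]
Here $\sigma=1$, and we write $\alpha=-\beta$.

\emph{Construction of the boundary.} Put $\bar\mu=1-\e y(|\f|)$, where
\begin{equation}\label{eq:y}
y_\f=\left(\max_{|\beta|\le\pi}\frac{\sin\beta-\e\bar g}{\bar\ell-\e y}\right)^{-1},\qquad y(0)=0,
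\end{equation}
and $\bar\ell,\bar g$ are the values of $\ell,g$ at $m=1-\e y$. To see that a solution exists, let $\f>0$ and $0\le y\le2B(1,\f)\asymp\f^4$. Then
\[
\bar\ell-\e y=\ell(1,c)(1+O(\e))\asymp(\f^2+\beta^2)^2,\qquad \bar g=O(\f),\qquad b(1,\f)\asymp\f^3 .
\]
Hence the right-hand side of~\eqref{eq:y} is continuous and equals $b(1,\f)(1+O(\e))$. Extend it by zero at $\f=0$, and truncate $y$ in it to the interval $[0,2B(1,\f)]$. Peano's theorem gives a $C^1$ solution on $[0,\pi/2]$. It satisfies $y=B(1,\f)(1+O(\e))$, so the truncation is inactive.

Let $\bar\beta(\f)$ be the smallest maximizer in~\eqref{eq:y}; this is a measurable function. At $\beta=\bar\beta$ we have $\sin\bar\beta-\e\bar g\asymp(\f^2+\bar\beta^2)^2/\f^3$. Therefore $\sin\bar\beta\ge\f/C$ and $\bar\beta=O(\f)$.

Put $\Phi=\bar\mu(\f)-m$. For $\f>0$, system~\eqref{eq:polar} gives
\begin{equation}\label{eq:Phi}
\Phi+\frac{\dot\Phi}\e=\Big[\bar\ell-\e y-y_\f(\sin\beta-\e\bar g)\Big]
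+\Phi\left[\frac{1-c^2}2+\frac{\e y_\f\sin\f\cos\beta}{m\bar\mu}\right].
\end{equation}
By~\eqref{eq:y}, the first bracket is nonnegative and vanishes at $\beta=\bar\beta$. For $m\ge\frac12$, the second bracket is at least $\frac12\sin^2\f-C\e\f^4\ge0$, and it is $O(\f^2)$ at $\beta=\bar\beta$.

\emph{Targets near the axis.} Denote $W=1-\mu_0+\e B(1,\f_0)$. Let $P$ be a state with $\mu_0<\mu(P)<1$ and $\lambda(P)\le L$. We claim that $\Phi(P)>0$ and that the minimal time from $\rho^0$ to $P$ is
\begin{equation}\label{eq:P}
\frac1\e\ln\frac W{\Phi(P)}+O(1).
\end{equation}
Since $\f^4\le L\delta$ at $P$, we have $\Phi(P)=\delta(P)(1+O(\e))$. If $\zeta(P)<K_1$, then both the minimal time and the logarithmic term are $O(1)$, by Proposition~\ref{prop:four}. Otherwise we apply Propositions~\ref{prop:verify} and~\ref{prop:M} with the target $P$. For $|s|=\nu$, condition (H1) gives
\[
1-M_-^s(P)=\delta(P)(1+O(\e)),\qquad 1-M_+^s(\rho^0)=(1-M_0)(1+O(\e));
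\]
the second relation uses $0\le m_0-M_0\le1-M_0$. Finally, $1-M_0=W(1+O(\e))$. This is clear for $\mu_0\le\frac14$. For $\mu_0\ge\frac14$ it follows from~\eqref{eq:Mfar} and $B(m,\f)-B(1,\f)=O(\delta)$. The claim is proved.

\emph{Lower bound.} Take a trajectory from $\rho^0$ to $\rho^1$. By~\eqref{eq:L}, it has a last point $P$ with $\lambda\le L$, and $\mu(P)\ge\mu_1>\mu_0$. After $P$ we have $m\ge\frac12$, so by~\eqref{eq:Phi} the quantity $e^{\e t}\Phi$ stays positive and does not decrease. Hence $\Phi(\rho^1)>0$, and the motion from $P$ to $\rho^1$ takes time at least $\e^{-1}\ln(\Phi(P)/\Phi(\rho^1))$. Adding~\eqref{eq:P} gives the lower bound.

\emph{Upper bound.} Let $\Phi(\rho^1)>0$. By~\eqref{eq:P} and symmetry, we may assume that $\lambda(\rho^1)>L$ and $\f_1>0$. Move backward in time from $\rho^1$ with $\beta=\bar\beta(\f)$ while $\lambda>L$. In the backward time $\tau$ we have $\f'\le-\f/C$. The arc exists because, with $\f$ as the independent variable, the equation for $m$ is measurable in $\f$ and locally Lipschitz in $m$.

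Since $\int\f^2d\tau=O(1)$, formula~\eqref{eq:Phi} gives $\Phi=\Phi(\rho^1)e^{\e\tau+O(\e)}$. So $\delta\ge\Phi$ is bounded below, and the arc reaches a point $P$ with $\lambda=L$. This takes time $\e^{-1}\ln(\Phi(P)/\Phi(\rho^1))+O(1)$. By~\eqref{eq:L}, $\mu(P)\ge\mu_1>\mu_0$. Adding~\eqref{eq:P} completes the proof.
\end{proof}

\begin{corollary}\label{cor:const}
For every fixed $k>a$,
\[
\lim_{\e\to0}\ \sup\big\{\gamma(T-T_0):\ \rho^0\text{ arbitrary},\ \mu_1\le1-k\e\big\}=\ln\frac{k+a}{k-a}.
\]
For $0<k<a$, the supremum is infinite for all sufficiently small $\e$.
\end{corollary}

\begin{proof}
Constants in this proof may depend on $k$. Let $k>a$. For $\mu_0<\mu_1$, Theorem~\ref{thm:boundary} gives
\[
\gamma(T-T_0)=\ln\Big(1+\frac{\e B(1,\f_0)}{1-\mu_0}\Big)-\ln\Big(1-\frac{1-\bar\mu(\f_1)}{1-\mu_1}\Big)+O(\e)\le\ln\frac{k+a}{k-a}+O(\e).
\]
Equality holds up to $O(\e)$ for $\f_0=\f_1=\pi/2$, $\mu_1=1-k\e$ and $\mu_0=\mu_1-\e^2$. If $k<a$, the same pair has $T=+\infty$.

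Now let $k>a$ and $\mu_0\ge\mu_1$. If $\mu_1\le1-\sqrt\e$, then $\gamma(T-T_0)=O(\sqrt\e)$ by Proposition~\ref{prop:four}. Otherwise, a control with values $\theta\in\{0,\pi\}$ reduces the radius to $\mu_1-\e^2$ in time $O(\sqrt\e)/\gamma$. By the previous case, the remaining motion takes time at most $\gamma^{-1}\big(\ln\frac{k+a}{k-a}+O(\e)\big)$.
\end{proof}

\begin{remark}
Let $\f_0=\f_1=\pi/2$ and $\mu_1=1-k\e$ with $k>a$, and let $\mu_0$ increase to $\mu_1$. Then $T$ remains of order $1/\gamma$, although $T=0$ for $\rho^0=\rho^1$. So no formula that is continuous in the states can have error $O(1/\omega)$ for all pairs with $\mu_1\le1-k\e$.
\end{remark}

\begin{remark}
By Theorem~\ref{thm:boundary}, the largest reachable open ball centered at the origin has radius $1-a\e+O(\e^2)$. Theorem~3 in the arXiv version of~\cite{LP} excludes the balls of radius $1-k\e$ for all $k<\frac12(1+\e^2)^{-1/2}$. The order agrees with ours, but as $\e\to0$ the threshold must be $a$ rather than $\frac12$. We do not use that statement. As checks, the trial value $\alpha=\psi$ in~\eqref{eq:B} already gives $a\le\frac13$, and the relation $B(1,\f)\sim\f^4/(6\sqrt3)$ as $\f\to0$ agrees, to first order in $\e$, with the series~(5) in~\cite{ALP}.
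\end{remark}

\section{Complete asymptotic expansion}

\begin{theorem}\label{thm:all}
There are smooth functions $B_1=B,B_2,B_3,\ldots$ of $m\in[-1,0)\cup(0,1)$ and $|\f|\le\pi/2$, given by the recursion~\eqref{eq:rec}, with the following property. Fix $n\ge1$ and two states with $\mu_0\ne\mu_1$, $\mu_0>0$ and $0<\mu_1<1$. Then, as $\e\to0$,
\[
T=\frac1\gamma\ln\frac{1-m_0+\sum_{j=1}^n\e^jB_j(m_0,\f_0)}{1-m_1+\sum_{j=1}^n(-\e)^jB_j(m_1,\f_1)}+O\Big(\frac{\e^n}\omega\Big),
\]
where the constant in the remainder depends on $n$, $\mu_0$ and $\mu_1$.
\end{theorem}

The case $n=1$ gives~\eqref{eq:first}.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Fix a compact interval $I\subset[-1,0)\cup(0,1)$ that is a neighborhood of $[m_0,m_1]$ in $[-1,1]$. In this proof $m\in I$, and constants may depend on $I$ and $n$. Put $Y=\sum_{j=1}^nh^{j-1}B_j$ and $N_\pm=m-hY$. For $h=\pm\e$ and $\alpha=\pm\beta$, system~\eqref{eq:polar} gives $\DD N_\pm=G_n$, where
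\[
G_n(m,\f,\beta,h)=\ell-\partial_\f Y\sin\beta+h\big[Y+(\delta-\ell)\partial_mY-g\,\partial_\f Y\big].
\]
We regard $h$ as a small real parameter and construct the $B_j$ inductively, so that they are smooth, even in $\f$, and zero at $\f=0$.

At $h=0$, the function $G_n$ has a unique and nondegenerate minimum in $\beta\in\R/2\pi\mathbb Z$. It is attained at $\alpha_*$ and equals zero. This follows from~\eqref{eq:identity} for $\f\ne0$ and from~\eqref{eq:ell} for $\f=0$. By compactness and the implicit function theorem, for small $|h|$ the minimizer $\beta_n(m,\f,h)$ and the minimum $H_n(m,\f,h)$ are smooth. By symmetry, $\beta_n$ is odd in $\f$, while $H_n$ is even in $\f$ and zero at $\f=0$.

We have $H_1=O(h)$. Suppose that $H_n=h^nE_n(m,\f)+O(h^{n+1})$, and define
\begin{equation}\label{eq:rec}
B_{n+1}(m,\f)=\int_0^\f\frac{E_n(m,\psi)}{\sin\alpha_*(m,\psi)}\,d\psi .
\end{equation}
The integrand is smooth and odd by Proposition~\ref{prop:B}. We have $G_{n+1}=G_n-h^n\partial_\f B_{n+1}\sin\beta+O(h^{n+1})$, and both minimizers equal $\alpha_*+O(h)$. Hence $H_{n+1}=O(h^{n+1})$, which completes the induction.

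Taylor's formula now gives
\[
H_n=O(\e^n\f^2),\qquad Y=B+O(\e\f^2),\qquad \beta_n=\alpha_*+O(\e\f).
\]
On $I$ we have $\Lambda\asymp\f^2$ and $g=O(\f)$. Thus (H1)--(H3) hold for $m\in I$, with $\nu=C\e^n$ and $\beta_\pm=\beta_n|_{h=\pm\e}$.

The proof of Proposition~\ref{prop:verify} uses these conditions only along the curves it considers, so it suffices to check that $m\in I$ on those curves. For the lower bound, Proposition~\ref{prop:four} allows us to assume that $T'\le T_0+C$. Then $\zeta_0-C\le\zeta\le\zeta_1+C$ by~\eqref{eq:zeta}. For the upper bound, as long as $m\in I$, the ratio $\ell/\delta$ is $O(\f^2)$ in the first stage and is bounded in the second. So $p\ge-C$, and together with~\eqref{eq:progress} this gives the same bounds on $\zeta$. In both cases $m$ stays within $O(\e)$ of $[m_0,m_1]$, as required.

Finally, $T_0$ is of order $1/\e$. So~\eqref{eq:nondeg} holds and the exponential term is negligible, while $\TT(\pm\nu)=\TT(0)+O(\e^n)$.
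\end{proof}

\begin{remark}\label{rm:sharp}
We have $E_1=B+(\delta-\ell)\partial_mB-gb$, evaluated at $\alpha=\alpha_*$. For fixed $m$ and $\f\to0$, this gives $B=\frac12\delta\f^2+O(\f^4)$ and $B_2=\delta\f^2(\frac14-\frac1{2m})+O(\f^4)$. On the other hand, $M_\pm=m-hB+h^2(B-\frac12B^2)/m+O(h^3)$. For $\f_1=0$, Theorem~\ref{thm:all} with $n=2$ therefore yields
\[
\lim_{\e\to0}\frac{\omega^2}\gamma\Big(T-\frac1\gamma\ln\frac{1-M_0}{1-M_1}\Big)=\frac{\f_0^2}4+O(\f_0^4).
\]
Thus the order $\gamma/\omega^2$ in Theorem~\ref{thm:second} cannot be improved.
\end{remark}

\begin{remark}
The four-impulse protocol of~\cite{LPZ} turns the Bloch vector with $\alpha=\pm\pi/2$. By~\eqref{eq:zeta}, its duration is given by~\eqref{eq:first} with $B$ replaced by $(1-m/2)|\f|$. This is strictly greater than $B$ for $\f\ne0$, because $\alpha_*<\pi/2$ for $0<\f<\pi/2$ by~\eqref{eq:coeff}. So, for states as in Theorem~\ref{thm:all}, that protocol loses time of exact order $1/\omega$ unless $r_x^0=r_x^1=0$.
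\end{remark}

\appendix

\section{Proof of Proposition~\ref{prop:B}}\label{app:B}

Since $|c|\le\cos\f<1$, we have $\ell>0$, and so the minimum is attained. Let $\alpha_*$ be any minimizer. Then $A>0$ and $A+m=1+\frac m2(1-c_*^2)>0$. Direct expansion gives
\[
\ell-b\sin\alpha-\frac m2(c-c_*)^2=A-(1-mc_*)\cos\f\cos\alpha-b\sin\alpha .
\]
The left-hand side has a double zero at $\alpha_*$. Hence the right-hand side equals $A(1-\cos(\alpha-\alpha_*))$. This is the first equality in~\eqref{eq:identity}, and comparison of the coefficients gives
\begin{equation}\label{eq:coeff}
b=A\sin\alpha_*,\qquad (1-mc_*)\cos\f=A\cos\alpha_* .
\end{equation}
In particular, $\alpha_*\le\pi/2$. The second equality in~\eqref{eq:identity} follows from $(c-c_*)^2\le2(1-\cos(\alpha-\alpha_*))$. It shows that the minimizer is unique and nondegenerate, and hence smooth for $\f>0$. This proves item~1.

By~\eqref{eq:coeff}, $\cos^2\alpha_*=c_*(1-mc_*)/A$ and $\cos^2\f=c_*A/(1-mc_*)$. Therefore
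\begin{equation}\label{eq:ratio}
\sin^2\f=(1-c_*)\frac{1-m\frac{c_*+c_*^2}2}{1-mc_*},\qquad
\frac{\sin^2\alpha_*}{\sin^2\f}=\frac{\big(1-m\frac{1+c_*}2\big)(1-mc_*)}{\big(1-m\frac{1+c_*^2}2\big)\big(1-m\frac{c_*+c_*^2}2\big)} .
\end{equation}
By~\eqref{eq:factor}, each of the four factors in the last fraction is $\asymp\delta+1-c_*$. Thus $\alpha_*\asymp\f$, $A\asymp\delta+\f^2$ and $b\asymp\f(\delta+\f^2)$. Differentiating the minimum in $m$, we find $\partial_mb=-(1-c_*^2)/(2\sin\alpha_*)=O(\f)$. The trial value $\alpha=\f$ gives $b\le\frac12(3+\cos^2\f)\sin\f$. Item~2 follows by integration.

For $|m|\le\frac14$, the number $A$ and the last fraction in~\eqref{eq:ratio} are $1+O(|m|)$. By~\eqref{eq:coeff}, also $\cos\alpha_*=(1+O(|m|))\cos\f$. Item~3 follows, using $1-\cos x=\sin^2x/(1+\cos x)$.

Let $m<1$. The right-hand side of the first equation in~\eqref{eq:ratio} has derivative $-1$ in $c_*$ at $c_*=1$. So $c_*$ is a smooth function of $(m,\sin^2\f)$ near $\f=0$. The second equation in~\eqref{eq:ratio} and~\eqref{eq:coeff} now give item~4.

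For $m=1$, write $w=c_*$. The formulas above become
\[
\cos^2\f=\frac{w(1+w)}2,\qquad \sin^2\f=\frac{(1-w)(2+w)}2,\qquad b=\frac{1-w^2}2\sqrt{\frac{1-w}{1+w}} .
\]
Hence
\[
b\,d\f=-\frac{(1-w)(1+2w)}{4\sqrt{w(2+w)}}\,dw=-\frac14\,d\Big[(4-w)\sqrt{w(2+w)}-3\arcosh(1+w)\Big].
\]
Integration from $w=1$ gives item~5 and the value~\eqref{eq:a}.\qed

\section{Proof of Proposition~\ref{prop:M}}\label{app:M}

Write $M=M_\pm$, $\alpha=\pm\beta$ and $\tilde h=\sigma h$. Put $S=M+h$, so that $S^2=(m+h)^2-2hmB$. On $\Omega_\pm$, the numbers $S$ and $m+h$ have sign $\sigma$. Moreover, $|S|\asymp|m+h|\asymp\mu+\e$, because $B\le\frac53$ and $K\ge4$. Therefore
\begin{equation}\label{eq:diff}
m-M=\frac{2hmB}{S+m+h}=O\Big(\frac{\e\mu}{\mu+\e}\Lambda\Big),
\end{equation}
which gives (H1). The function $mB$ has bounded gradient in $(r_x,R)$, so $M$ is Lipschitz. At $\f=0$ we have $\DD M=\ell$ and $\beta_\pm=0$, and there is nothing more to check. Let $\f>0$.

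\emph{Condition} (H3). By the definition of $\beta_\pm$,
\begin{equation}\label{eq:beta}
\beta_\pm-\alpha_*=\arg(\mu+\tilde he^{-{\rm i}\alpha_*})=O\Big(\frac{\e\f}{\mu+\e}\Big),\qquad
\sin\beta_\pm\ge\frac{\mu\sin\alpha_*}{\mu+\e}.
\end{equation}
In particular, $\beta_\pm=O(\f)$. If $\tilde h>0$, then $\cos\beta_\pm\ge\e/(\mu+\e)$ and $hg\ge\frac\e{2\mu}\sin\f\cos\beta_\pm$. So
\[
\sin\beta_\pm+hg\ge\frac\f C\cdot\frac{\mu^2+\e^2}{\mu(\mu+\e)}\ge\frac\f{2C}.
\]
If $\tilde h<0$, then $\sin\beta_\pm\ge\frac12\sin\alpha_*$ and $|hg|\le\frac3{2K}\f$. Since $\sin\alpha_*\asymp\f$, we can fix $K\ge4$ so large that $\frac3{2K}\f\le\frac14\sin\alpha_*$ for all $m$ and $\f$. This proves (H3).

\emph{Condition} (H2). We have $S\dot M=(m+h)\dot m-h\frac d{dt}(mB)$ and
\[
S(1-M)-(m+h)\delta=(1+h)(M-m)+2hmB .
\]
Substituting~\eqref{eq:polar}, we obtain the exact identity
\begin{equation}\label{eq:DM}
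\begin{gathered}
S\,\DD M=m(\ell-b\sin\beta)+(M-m)+hE,\\
E=\ell+(M-m)+2mB+(B+m\,\partial_mB)(\delta-\ell)-mgb .
\end{gathered}
\end{equation}
Since $mg=O(\f)$, Proposition~\ref{prop:B}, \eqref{eq:ell} and~\eqref{eq:diff} show that $E=O(\ell)$. We distinguish two cases.

1. Let $\mu\ge\frac14$. Then $\DD M=\frac mS(\ell-b\sin\beta)+O(\e\ell)$. The first term is nonnegative by~\eqref{eq:identity}. For $\beta=\beta_\pm$, formulas~\eqref{eq:identity} and~\eqref{eq:beta} show that it is $O(A\e^2\f^2+\e^2\f^4)=O(\e^2\ell)$. This gives (H2).

2. Let $\mu\le\frac14$. Now $\ell\asymp\f^2+\beta^2$ and $\delta-\ell=c+O(\mu)$. By item~3 of Proposition~\ref{prop:B} and~\eqref{eq:diff},
\[
E=(1-c)+(1-\cos\f)c-\sin^2\f\cos\beta+O(\mu\ell)=1-\cos\beta+O(\mu\ell).
\]
Introduce the function
\[
\Psi(\xi,z)=\xi+\tilde h-\sqrt{(\xi+\tilde h)^2-2\xi\tilde hz}
=\frac{2\xi\tilde hz}{\xi+\tilde h+\sqrt{(\xi+\tilde h)^2-2\xi\tilde hz}} .
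\]
Then $\sigma(m-M)=\Psi(\mu,B)$. Multiplying~\eqref{eq:DM} by $\sigma$ and using~\eqref{eq:identity}, we get
\begin{equation}\label{eq:small}
|S|\,\DD M=\xi\big(1-\cos(\beta-\alpha_*)\big)+\tilde h(1-\cos\beta)-\Psi(\mu,B)+O(\e\mu\ell),
\end{equation}
where $\xi=\mu\tilde A$ satisfies $|\xi-\mu|\le\mu^2$. For any $\xi$ in this range,
\begin{equation}\label{eq:CS}
\xi\big(1-\cos(\beta-\alpha_*)\big)+\tilde h(1-\cos\beta)\ge\xi+\tilde h-|\xi e^{{\rm i}\alpha_*}+\tilde h|=\Psi(\xi,1-\cos\alpha_*),
\end{equation}
with equality if $\xi=\mu$ and $\beta=\beta_\pm$.

For $|\xi-\mu|\le\mu^2$ and $0\le z\le\frac53$, both summands $\xi+\tilde h$ and $\sqrt{\cdots}$ in the denominator of $\Psi$ are $\asymp\mu+\e$. So relative changes of size $O(\mu)$ in $\xi$ and $z$ produce a relative change of size $O(\mu)$ in $\Psi$. Since $1-\cos\alpha_*=B(1+O(\mu))$ and $\Psi(\mu,B)=O(\e\f^2)$, it follows that
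\begin{equation}\label{eq:Psi}
\Psi(\xi,1-\cos\alpha_*)=\Psi(\mu,B)+O(\e\mu\f^2).
\end{equation}
Formulas~\eqref{eq:small}--\eqref{eq:Psi} give $|S|\,\DD M\ge-C\e\mu\ell$ for every $\beta$.

Finally, let $\beta=\beta_\pm$. By~\eqref{eq:beta}, replacing $\xi$ by $\mu$ in~\eqref{eq:small} costs
\[
O\Big(\frac{\mu^2\e^2\f^2}{(\mu+\e)^2}\Big)=O(\e\mu\f^2).
\]
After this replacement \eqref{eq:CS} is an equality, so $|S|\,\DD M=O(\e\mu\ell)$ by~\eqref{eq:Psi}. Since $|S|\ge\mu/C$, both parts of (H2) hold with $\nu=C\e$.\qed

\end{document}
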